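# Exact Convergence Exponents of the Zeng–Dou–Chen Accelerated Algorithm for Saddle Point Problems with Nonzero Square Bilinear Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract:** The accelerated saddle point dynamics of Zeng, Dou and Chen, with damping $\alpha/t$, reduce the primal-dual gap at the rate $O(t^{-\beta})$, where $\beta=\min\{2,2\alpha/3\}$. This paper determines the worst-case exponent over convex $C^2$ costs for every nonzero square coupling matrix. It is $2\beta$ if the matrix is invertible and $\beta$ otherwise. The doubling depends on second derivatives, and strong convexity cannot replace them. For invertible coupling and Lipschitz gradients, the worst-case exponent over all dimensions is $\beta$, $4\beta/3$ or $2\beta$, according as neither, one or both costs are required to be twice differentiable. For these three classes we also find the best derivative feedback gain. It lowers the damping needed to exceed the exponent two to $\alpha>2$, $\alpha>3/2$ and $\alpha>1$, respectively.

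*Keywords:* Accelerated method, continuous-time algorithm, saddle point problem, lower bound, worst-case rate.

## 1. INTRODUCTION

In a convex-concave bilinear saddle point problem, two convex costs interact through a matrix. Accelerated primal-dual dynamics for such problems are designed so that the matrix cancels from a Lyapunov function. The resulting rates hold for every coupling, but they do not reveal whether the coupling helps.

For unconstrained minimization, damping $\alpha/t$ gives the rate $O(t^{-2})$ when $\alpha\ge3$ (see Su et al. (2016)) and $O(t^{-2\alpha/3})$ when $\alpha<3$ (see Apidopoulos et al. (2018); Attouch et al. (2019)). The classical example for the sharpness of the second rate is the nonsmooth cost $|x|$. Zeng et al. (2020) obtained both rates for bilinear saddle point problems with twice differentiable costs, by adding a derivative feedback whose gain grows linearly in time.

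Later work treated linear constraints (see Boţ and Nguyen (2021)), general coefficients (see He et al. (2024)), and discretization and strong convexity (see Ding et al. (2023)). For merely convex costs, the best rate we know of is due to He and Fang (2026). For $\alpha>3$ and an open interval of gains, they show that the gap is $o(t^{-2})$ and, with Lipschitz gradients, that the stationarity residual is $o(t^{-1})$. These exponents are still those of the uncoupled problem.

This paper addresses two questions:

(1) For a given coupling matrix, how far can the exponents of Zeng et al. (2020) be raised?

(2) When they can be raised, which feedback gain is best?

The contributions are as follows.

- For invertible coupling and convex costs with Lipschitz gradients, we find the exact worst-case exponent for every damping parameter and every gain. It depends on how many of the two costs are twice differentiable at the saddle point. We also determine its dependence on the condition number, up to a factor $5/2$ in that number.
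- For every nonzero matrix with neither full row rank nor full column rank, we construct strictly convex $C^2$ costs showing that the exponents $2$ and $2\alpha/3$ cannot be raised. Two primal and two dual variables suffice, and the slow trajectories fill an open set.

Section 2 states the problem and the algorithm. Section 3 presents the results, Section 4 describes the two main examples, and Section 5 concludes. The proofs are in the appendices.

## 2. PROBLEM FORMULATION AND ALGORITHM

### 2.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\sigma_{\min}(A)$ for the least singular value of $A$. The space $\mathbb C^n$ is identified with $\mathbb R^{2n}$. For functions of time, $u\gtrsim w$ means that $u\ge Cw$ for some $C>0$ and all large $t$, and $u\asymp w$ means $u\gtrsim w\gtrsim u$.

### 2.2 Problem Formulation

The problem is

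$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}L(x,y),\qquad L(x,y)=f(x)+y^\top(Ax-b)-g(y).\tag{1}$$

**Assumption 1.** The costs $f$ and $g$ are convex with locally Lipschitz gradients, and $L$ has a saddle point $(x^*,y^*)$.

### 2.3 Accelerated Algorithm

For $\alpha,\beta>0$ and $t\ge t_0>0$, consider

$$\begin{aligned}\ddot x&=-\frac\alpha t\dot x-\nabla f(x)-A^\top\Big(y+\frac t\beta\dot y\Big),\\ \ddot y&=-\frac\alpha t\dot y-\nabla g(y)+A\Big(x+\frac t\beta\dot x\Big)-b.\end{aligned}\tag{2}$$

Thus $1/\beta$ is the feedback gain. The two algorithms of Zeng et al. (2020) correspond to

$$\beta=\min\{2,\,2\alpha/3\}.\tag{3}$$

For this choice and convex $C^2$ costs, their Theorems 1 and 2 and Remark 3 give

$$\mathcal G(t):=L(x(t),y^*)-L(x^*,y(t))=O(t^{-\beta}).\tag{4}$$

The *worst-case exponent* of a class of problems is the supremum of all real $p$ such that $\mathcal G(t)=O(t^{-p})$ for every problem in the class and every trajectory. The implied constant may depend on both.

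## 3. MAIN RESULTS

For $r\in\{0,1,2\}$ and $\kappa>0$, define

$$p_r=\min\Big\{\frac{4\beta}{4-r},\ 2(\alpha+1-\beta)\Big\},\qquad \Gamma(\kappa)=1+\sqrt{1+\kappa^2}-\kappa.$$

The function $\Gamma$ decreases from $2$ to $1$.

### 3.1 Analysis of Invertible Coupling

The first theorem, proved in Appendix A, requires no strict or strong convexity.

**Theorem 1.** Let Assumption 1 hold and let $A$ be invertible. Suppose that $\beta<\alpha$ or that $\nabla f$ and $\nabla g$ are globally Lipschitz. Then every trajectory of (2) exists for all $t\ge t_0$ and satisfies

$$\|x(t)-x^*\|^2+\|y(t)-y^*\|^2+\mathcal G(t)=O(t^{-p})$$

in each of the following cases.

(i) At least $r$ of the two costs are twice differentiable at the saddle point, and $p<p_r$.

(ii) Both gradients are Lipschitz with constant $\kappa\,\sigma_{\min}(A)$, and $p<\min\{\beta\Gamma(\kappa),\,2(\alpha+1-\beta)\}$.

Appendix B proves the corresponding lower bounds.

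**Theorem 2.** Let $\alpha,\beta>0$. Each of the following holds with suitable strongly convex costs having Lipschitz gradients.

(i) For every invertible $A$, there are quadratic costs with one trajectory satisfying $\mathcal G\asymp t^{-2\beta}$ and another satisfying $\mathcal G\asymp t^{-2(\alpha+1-\beta)}$.

(ii) For every $\gamma\in(4/3,2)$, there is a problem in some dimension with $A=I$ and $g=\frac12\|\cdot\|^2$ that has a trajectory with $\mathcal G\asymp t^{-\beta\gamma}$.

(iii) For every $\kappa>0$, there is a problem in some dimension with $A=I$ and $\frac52\kappa$-Lipschitz gradients that has a trajectory with $\mathcal G\asymp t^{-\beta\Gamma(\kappa)}$.

### 3.2 Lower Bounds for a Prescribed Coupling

The next theorem, proved in Appendix C, shows that rank deficiency removes the entire benefit of second derivatives.

**Theorem 3.** Let $3\beta<2(\alpha+1)$ and $\eta>0$.

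(i) For every $A\ne0$, there are strongly convex costs with Lipschitz gradients such that $\mathcal G\gtrsim t^{-\beta-\eta}$ for a nonempty open set of initial conditions.

(ii) If also $\beta<\alpha$ and $0<\operatorname{rank}A<\min\{m,n\}$, the same lower bound holds on a nonempty open set for strictly convex $C^2$ costs that have bounded Hessians and satisfy Assumption 1.

### 3.3 Discussion of Results

The choice (3) satisfies $\beta<\alpha$ and $2\beta\le\alpha+1$. Hence (4) and Theorems 1(i), 2(i) and 3(ii) answer the first question for square matrices.

**Corollary 1.** Let $\alpha>0$, let $\beta$ be given by (3), and fix a nonzero square matrix $A$. Over $C^2$ costs satisfying Assumption 1, the worst-case exponent is $\min\{4,4\alpha/3\}$ if $A$ is invertible, and $\min\{2,2\alpha/3\}$ otherwise.

Theorems 1, 2 and 3(i) answer the second question.

**Corollary 2.** Let $\alpha,\beta>0$. Consider problems of all dimensions with invertible coupling, convex costs with Lipschitz gradients, and at least $r$ twice differentiable costs. Their worst-case exponent is $p_r$. For $r=0$ and $r=2$, this also holds for each fixed invertible $A$.

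Maximizing $p_r$ over $\beta$ gives the last three rows of the following table.

| | $r=0$ | $r=1$ | $r=2$ |
|---|---|---|---|
| Exponent under (3), $\alpha\ge3$ | $2$ | $8/3$ | $4$ |
| Exponent under (3), $\alpha<3$ | $2\alpha/3$ | $8\alpha/9$ | $4\alpha/3$ |
| Best $\beta$ | $2(\alpha+1)/3$ | $3(\alpha+1)/5$ | $(\alpha+1)/2$ |
| Best exponent | $2(\alpha+1)/3$ | $4(\alpha+1)/5$ | $\alpha+1$ |
| Best exponent exceeds $2$ iff | $\alpha>2$ | $\alpha>3/2$ | $\alpha>1$ |

*Remark 1.* The little-$o$ rates of He and Fang (2026) concern $2<\beta<\alpha-1$. In that range $p_0>2$, so for invertible $A$ Theorem 1 improves them by a power of $t$. It also bounds the distance to the saddle point. ◊

*Remark 2.* System (2) resembles a charged particle in a growing magnetic field, and our proofs use the classical guiding-center variable (see Northrop (1963)). For $A=I$, with the saddle point normalized as in Appendix A, the guiding center approximately follows

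$$\frac{dx}{ds}=\nabla g(y)-x,\qquad \frac{dy}{ds}=-\nabla f(x)-y,\qquad s=\beta\log t.\tag{5}$$

These are best-response dynamics for a game built from the conjugates of $f$ and $g$. The exponent $\beta$ corresponds to the rate $e^{-s}$ of Hofbauer and Sorin (2006).

For $g=\frac12\|\cdot\|^2$, system (5) is a critically damped heavy-ball equation. For that equation the constant $4/3$ is due to Aujol et al. (2022). Pasechnyuk-Vilensky and Takáč (2026) proved it sharp for Lipschitz gradients by interpolating mixtures of spirals, a technique they credit to earlier work including that of Pokutta and Stellato. Parts (ii) and (iii) of Theorem 2 adapt this technique to (2). Theorem 3 uses a different construction. ◊

## 4. EXAMPLES

This section defines the costs used in Theorem 3. In both examples $b=0$ and the saddle point is the origin.

*Example 1.* Let $n=m=1$ and $A=1$, and let $q,\mu>0$ be small. Let $h$ increase affinely from $q^5$ to $q$ on $[2q^4,3q^4]$ and equal $q$ on $[3q^4,2]$. Extend it by $h(q^4u)=q^4h(u)$ for $u>0$ and by $h(u)=0$ for $u\le0$. This is a nondecreasing, $q^{-3}$-Lipschitz staircase. Define $f_1$ and $g_1$ by $f_1(0)=g_1(0)=0$ and

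$$\begin{aligned}\nabla f_1(x)&=\mu x+q\,h(x/q)-q^3h(-x/q^3),\\ \nabla g_1(y)&=\mu y+h(y)-q^2h(-y/q^2).\end{aligned}\tag{6}$$

We will show that a quarter turn of (5) takes time close to $2\log(1/q)$ but shrinks the state only by the factor $q$.

*Example 2.* Let $n=m=2$ and $A=\operatorname{diag}(1,0)$, and let $M$ be large. Put $R=\sqrt{x^2+\xi^2}$ and $\psi(R)=(\log(1/R))^{-1/2}$. For $\varphi\in\{f_1,g_1\}$ and small $R>0$, define

$$\hat\varphi(x,\xi)=\frac12\int_{-1}^1\varphi\big(\psi(R)\xi+R^2\tau\big)\,d\tau+\frac M2\big(x-\psi(R)\xi\big)^2,\tag{7}$$

and set $\hat\varphi(0,0)=0$. The costs are convex extensions of $\hat f_1$ and $\hat g_1$.

The factor $\psi$ tends to zero, which makes these costs $C^2$. It does so slowly enough that the uncoupled variable $\xi$ keeps up with $x$ and transmits the staircase force to it. That partial minimization can destroy the smoothness of a convex function goes back to Kiselman (1986).

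## 5. CONCLUSIONS

For convex $C^2$ costs and a nonzero square coupling matrix, the exponents of Zeng et al. (2020) can be doubled if the matrix is invertible and cannot be raised otherwise. The exponent for $C^2$ costs and a fixed rectangular matrix of full rank is not determined here. Neither is the behavior at the endpoint $p=p_r$. All results concern the differential equation and make no claim about the complexity of discretizations.

## Appendix A. PROOF OF THEOREM 1

Move the saddle point to the origin and subtract from $f$ and $g$ their tangent affine functions there. Put $z=(x,y)$, $F(z)=f(x)+g(y)$ and $Jz=(A^\top y,-Ax)$. Then $J$ is skew-symmetric, $F\ge F(0)=0$, and $\mathcal G=F(z)$.

Let $s=\beta\log t$ and $\varepsilon=\beta^2/t^2$. From now on a prime denotes $d/ds=(t/\beta)\,d/dt$. System (2) becomes

$$\mathcal Dz+\nabla F(z)+J(z+z')=0,\qquad \mathcal Dz:=\varepsilon\Big(z''+\frac{\alpha-1}\beta z'\Big).\tag{A.1}$$

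Set $k=(\alpha+1-\beta)/\beta$ and $k_1=k-2/\beta$, and define

$$v=\varepsilon(z+z'),\qquad c=z+J^{-1}v,\qquad H=\tfrac12\|v\|^2+\varepsilon F(z).$$

Since $\varepsilon'=-2\varepsilon/\beta$ and $z'=-z+v/\varepsilon$, we obtain

$$v'=-Jv/\varepsilon-kv+k_1\varepsilon z-\nabla F(z),\tag{A.2}$$

$$c'=-z-J^{-1}\big(\nabla F(z)+kv-k_1\varepsilon z\big),\tag{A.3}$$

$$H'=-k\|v\|^2+\varepsilon\big(k_1\langle v,z\rangle-\langle z,\nabla F(z)\rangle-2F(z)/\beta\big).\tag{A.4}$$

**Step (i): A Lipschitz constant along the trajectory.** Suppose $\beta<\alpha$. The nonnegative function $V=H/\varepsilon+\frac k2\varepsilon\|z\|^2$ satisfies

$$V'=-\frac{\alpha-\beta}{\beta\varepsilon}\|v-\varepsilon z\|^2-\frac{k+1}\beta\varepsilon\|z\|^2-\langle z,\nabla F(z)\rangle.$$

Hence the solution is global, $v$ and $\varepsilon z$ are bounded, and $\langle z,\nabla F(z)\rangle\ge0$ is integrable in $s$. Convexity gives

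$$\|\nabla F(z)\|\le\langle z,\nabla F(z)\rangle+\max_{\|u\|\le1}F(u).$$

By (A.3), $\|c'+c\|$ is at most a constant plus an integrable function. So $c$ and $z$ are bounded.

Under either hypothesis of the theorem, $\nabla F$ is therefore $\ell$-Lipschitz, for some $\ell>0$, on a ball centered at $0$ that contains $z$ and $c$. The ball may be the whole space. Put $\sigma=\sigma_{\min}(A)$ and $\kappa=\ell/\sigma$.

**Step (ii): A mean at the critical exponent.** Let $N=\|c\|^2+\|v\|^2$. By (A.2) and (A.3), $|N'|\le CN$. Excluding the constant trajectory, $N$ is positive and

$$\gamma=\sup\Big\{\lambda:\int^\infty e^{\lambda s}N\,ds<\infty\Big\}$$

is finite. Since $N(s)\le C\int_s^{s+1}N$, we have $N=O(t^{-p})$ for all $p<\beta\gamma$. Also $\|z\|^2+F(z)=O(N)$. It thus suffices to assume $\gamma<\min\{2,2k\}$ and to prove $\gamma\ge\Gamma(\kappa)$ and $\gamma\ge4/(4-r)$.

For $j\ge1$, the integral of $N$ against $\exp(\gamma s+(S-|s-S|)/j)$ is finite and tends to infinity with $S$. Choose $S$ so that it is at least $j$, and divide the weight by this integral. The resulting weights $w_j$ satisfy $\int w_jN=1$ and $|w_j'/w_j-\gamma|\le1/j$, and they tend to zero locally uniformly.

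For continuous $\phi=O(N)$, let $\mathbb M\phi$ be the limit of $\int w_j\phi$ along a fixed free ultrafilter. Then $\mathbb M$ is linear and positive, $\mathbb MN=1$, and $\mathbb M\phi=0$ if $\phi=o(N)$. Integration by parts gives

$$\mathbb M\phi'=-\gamma\,\mathbb M\phi\qquad\text{whenever }\phi,\phi'=O(N).\tag{A.5}$$

Applied to $H$, this yields $(k-\gamma/2)\mathbb M\|v\|^2=0$. So $\mathbb M\|v\|^2=0$ and $\mathbb M\|c\|^2=1$. With $u=\nabla F(c)$, equation (A.3) becomes

$$c'=-c-J^{-1}u+e,\qquad \|e\|\le C(\|v\|+\varepsilon\|c\|).$$

Since $\mathbb M\|e\|^2=0$, the Cauchy–Schwarz inequality shows that $e$ contributes nothing to the means below.

**Step (iii): Lipschitz gradients.** Let $\delta=1-\gamma/2>0$. Applying (A.5) to $\frac12\|Jc\|^2$ and to $F(c)$ gives

$$\delta\,\mathbb M\|Jc\|^2=-\mathbb M\langle Jc,u\rangle,\qquad \gamma\,\mathbb MF(c)=\mathbb M\langle c,u\rangle.\tag{A.6}$$

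In particular, $\mathbb M\|u\|^2>0$. Using $c\perp Jc$ and $\|Jc\|\ge\sigma\|c\|$, we also get

$$0\le\mathbb M\|u+\delta Jc-\delta\sigma c\|^2\le\mathbb M\|u\|^2-2\delta\sigma\,\mathbb M\langle c,u\rangle.$$

Since $\|u/\ell\|\le\|c\|$, convexity and the Lipschitz bound give

$$\langle c,u\rangle-F(c)\ge\langle u/\ell,u\rangle-F(u/\ell)\ge\|u\|^2/(2\ell).$$

Therefore

$$(\gamma-1)\,\mathbb MF(c)\ge\frac{\mathbb M\|u\|^2}{2\ell}\ge\frac{\delta\gamma}\kappa\,\mathbb MF(c).$$

The middle term is positive. Hence $\mathbb MF(c)>0$, $\gamma>1$, and $2\kappa(\gamma-1)\ge\gamma(2-\gamma)$. This means $\gamma\ge\Gamma(\kappa)$, which proves (ii) and the case $r=0$. It also shows that $c\to0$.

**Step (iv): Twice differentiable costs.** If $r=2$, then $\langle c,u\rangle=2F(c)+o(N)$. By (A.6), $\gamma=2$, so the assumption $\gamma<\min\{2,2k\}$ cannot hold.

Let $r=1$. By symmetry, assume that $g$ has a Hessian $G\succeq0$ at $0$. Write $c=(c_1,c_2)$, $u=(u_1,u_2)$ and $X=Ac_1$. Up to terms involving $e$,

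$$X'=-X+u_2,\qquad (A^\top c_2)'=-A^\top c_2-u_1.$$

Let $P=\mathbb M\langle c_1,u_1\rangle$, $Q=\mathbb M\langle c_2,u_2\rangle$ and $W=\mathbb M\langle X,c_2\rangle$. Then (A.5) gives $2\delta W=Q-P$.

For $\nu>0$, put $B=(G+\nu I)^{-1}$. Apply (A.5) to $\frac12\langle X,BX\rangle$, using $u_2=Gc_2+o(\|c\|)$ and $BG=I-\nu B$. The result is

$$W=\mathbb M\big[\delta\langle X,BX\rangle+\nu\langle X,Bc_2\rangle\big]\ge-\frac{\nu^2}{4\delta}\mathbb M\langle c_2,Bc_2\rangle\ge-\frac\nu{4\delta}.$$

Letting $\nu\to0$ gives $Q\ge P$. Finally, $\mathbb Mf(c_1)\le P$ and $\mathbb Mg(c_2)=Q/2$, so

$$0<P+Q=\gamma\,\mathbb MF(c)\le\gamma(P+Q/2)\le\tfrac34\gamma(P+Q).$$

Thus $\gamma\ge4/3$. ∎

## Appendix B. PROOF OF THEOREM 2

We use three reductions here and in Appendix C.

- Orthogonal changes of $x$ and $y$ make $A$ diagonal. An example on one diagonal block extends to the whole space by giving the other coordinates the cost $\frac12\|\cdot\|^2$. Their contribution to the gap is nonnegative, and it vanishes if they start at rest at zero.
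- If $z(t)$ solves (2) for $L$, then $z(\sqrt\sigma\,t)$ solves it for $\sigma L$. So one nonzero singular value may be taken to be $1$.
- All our examples have globally Lipschitz gradients. Solutions constructed for large $t$ therefore extend back to $t_0$, and the flow is a homeomorphism.

**Step (i): Quadratic costs.** Take $A=1$, $f=x^2/2$ and $g=y^2/2$. As a function of $u=it^2/(2\beta)$, the variable $w=x+iy$ satisfies Kummer's equation

$$uw_{uu}+(b_0-u)w_u-a_0w=0,\qquad a_0=\frac{\beta(1+i)}2,\quad b_0=\frac{\alpha+1}2.$$

On the positive imaginary axis it has solutions asymptotic to $u^{-a_0}$ and to $e^u(-u)^{a_0-b_0}$ (Olver et al., 2010, §13.2). Since $\mathcal G=|w|^2/2$, part (i) follows.

**Step (ii): Realizing spirals.** We use the following theorem of Azagra et al. (2018). Suppose that values $\phi_i$ and vectors $P_i$ are prescribed at an arbitrary family of points $X_i$, with

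$$\phi_j\ge\phi_i+\langle P_i,X_j-X_i\rangle+\frac1{2\ell}\|P_j-P_i\|^2\quad\text{for all }i,j.$$

Then they are the values and gradients of a convex function with $\ell$-Lipschitz gradient.

Fix $\rho\in(1/2,1)$, and put $\delta=1-\rho$ and $K_\omega(\tau)=\cosh\rho\tau-\cos\omega\tau$. Given finitely many $\omega_j,w_j,b_j>0$ and $a_j\in\mathbb R$, define

$$\Lambda=\operatorname{diag}(-\rho+i\omega_j),\quad X(s)=e^{s\Lambda}(\sqrt{w_j})_j,\quad P(s)=\operatorname{diag}(a_j-ib_j)X(s).$$

**Lemma 1.** Suppose that $\ell>\ell_0>0$ and that, for all real $\tau$,

$$\sum_jw_j\Big[\Big(a_j-\frac{a_j^2+b_j^2}{\ell_0}\Big)K_{\omega_j}(\tau)-b_j\omega_j\int_0^\tau K_{\omega_j}\Big]\ge0.\tag{B.1}$$

Let $\tilde X,\tilde P$ be $C^1$ curves tending to zero, with $\|\tilde X'-X'\|+\|\tilde P'-P'\|=o(e^{-\rho s})$. Then there is a strongly convex $f$ with $\ell$-Lipschitz gradient such that $\nabla f(\tilde X(s))=\tilde P(s)$ for all large $s$. In particular, $\nabla f(0)=0$.

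*Proof.* For $\lambda>0$, put

$$\Delta_\lambda(s_1,s_2)=\int_{s_1}^{s_2}\langle P(s)-P(s_1),X'(s)\rangle\,ds-\frac{\|P(s_2)-P(s_1)\|^2}{2\lambda}.$$

Direct integration shows that $\Delta_{\ell_0}(s,s+\tau)$ is $e^{-2\rho s-\rho\tau}$ times the left side of (B.1). Fix $\lambda\in(\ell_0,\ell)$. Since $\|P(s)\|=\|P(0)\|e^{-\rho s}$, there is $C_0>0$ with

$$\Delta_\lambda(s_1,s_2)\ge C_0(e^{-\rho s_1}-e^{-\rho s_2})^2.$$

Both terms of $\Delta_\lambda$ are double integrals of products of $X'$ and $P'$ between $s_1$ and $s_2$. So replacing $(X,P)$ by $(\tilde X,\tilde P-\mu\tilde X)$ changes $\Delta_\lambda$ by at most

$$C(\mu+o(1))(e^{-\rho s_1}-e^{-\rho s_2})^2$$

as $s_1,s_2\to\infty$. It therefore stays nonnegative for small $\mu\in(0,\ell-\lambda)$ and large $s_1,s_2$. Apply the extension theorem with values $\int^s\langle\tilde P-\mu\tilde X,\tilde X'\rangle$, and add $\frac\mu2\|\cdot\|^2$. ∎

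**Step (iii): Choosing frequencies.** Let $\Omega>0$ and $\omega=\Omega\nu$, where $\nu>0$ is random with density $\sqrt{2/\pi}\,\nu^2e^{-\nu^2/2}$. With $u=\Omega\tau$,

$$\bar K:=\mathbb EK_\omega=\cosh\rho\tau-(1-u^2)e^{-u^2/2}\ge\cosh\rho\tau-1+\min\{1,u^2\}.$$

Because $e^{-\rho\tau}\ge\max\{0,1-\rho\tau\}$,

$$\bar K-\rho\int_0^\tau\bar K=e^{-\rho\tau}-(1-\rho\tau-u^2)e^{-u^2/2}\ge0.\tag{B.2}$$

For a function $\chi(\nu)\ge0$, the bound $1-\cos\nu u\le\min\{2,\nu^2u^2/2\}$ gives

$$\mathbb E[\chi K_\omega]\le\max\{2\,\mathbb E\chi,\ \tfrac12\mathbb E[\nu^2\chi]\}\,\bar K.\tag{B.3}$$

The constant is $2$ for $\chi=\nu^{-2}$. It is $6\sqrt{2/\pi}<4.8$ for $\chi=\nu+\nu^{-1}$.

Below, $a,b,w$ are functions of $\omega$, and we bound the expectation of the summand in (B.1) from below by a positive multiple of $\bar K$. This suffices for the following reason. After division by $\cosh\rho\tau-1$, the summand extends continuously to $(\omega,\tau)\in(0,\infty)\times[-\infty,\infty]$ and is bounded by $C(\omega^{-2}+\omega^4)$. Its expectation is thus a limit of finite Riemann sums, uniformly in $\tau$, and one of these sums satisfies (B.1).

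**Step (iv): Proof of part (ii).** Take $\rho=\gamma/2>2/3$, $a=\omega^2-\delta^2$, $b=2\delta\omega$ and $w=\omega^{-2}$. Then $P=-(I+\Lambda)^2X$. By (B.2) and (B.3), the expectation is at least

$$\big(1-2\delta/\rho-2\delta^2/\Omega^2-C_\Omega/\ell_0\big)\bar K,$$

where $C_\Omega$ is independent of $\ell_0$. The coefficient is positive if first $\Omega$ and then $\ell_0$ are large. Put

$$y=(I+\Lambda)X,\qquad x=X+\big((1-2/\beta)I+\Lambda\big)^{-1}\mathcal Dy.$$

The inverse exists because all $\omega_j>0$. Then $x+x'=y+\mathcal Dy$, which is the dual equation in (A.1) for $g=\frac12\|\cdot\|^2$. Lemma 1 with $\tilde X=x$ and $\tilde P=P-\mathcal Dx$ supplies $f$ satisfying the primal equation. Finally, $\mathcal G\asymp\|z\|^2\asymp t^{-\beta\gamma}$.

**Step (v): Proof of part (iii).** Take $\rho=\Gamma(\kappa)/2$, so that $1-\delta/\rho=2\delta/\kappa$. Let $\Omega=\delta$, $a=\omega$, $b=\delta$ and $w=\omega^{-1}$. Then $P=-i(I+\Lambda)X$, and the expectation is at least

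$$\delta\big(2/\kappa-6\sqrt{2/\pi}/\ell_0\big)\bar K.$$

The coefficient is positive for $\ell_0=2.4\kappa$. Apply Lemma 1 with $\ell=2.5\kappa$, $\tilde X=X$ and $\tilde P=P-\mathcal DX$, and put $g(y)=f(-iy)$. Then $(x,y)=(X,iX)$ solves (A.1), and $\mathcal G\asymp t^{-\beta\Gamma(\kappa)}$. ∎

## Appendix C. PROOF OF THEOREM 3

Let $F(x,y)=f_1(x)+g_1(y)$ be given by (6), and let $J(x,y)=(y,-x)$. Put $e_j=J^j(0,1)$ and $T=2\log(1/q)$. System (5) reads

$$\bar c'=-\bar c+J\nabla F(\bar c).\tag{C.1}$$

Formula (6) gives $\nabla F(qJc)=qJ\nabla F(c)$. Hence $qJ$ maps solutions of (C.1) to solutions.

**Lemma 2.** For every sufficiently small $q$, there are $\mu,d\in(0,1)$ with the following property. Let $\bar c$ solve (C.1) with $\bar c(0)\in[\frac12,\frac32]e_0$. Let $c$ be a continuous curve with $\|c-\bar c\|\le d$ on $[0,T+1]$. Then $\|c\|\ge d$ on this interval, and $c(\tau)\in q[\frac12,\frac32]e_1$ for some $\tau\in[T-1,T+1]$.

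*Proof.* First take $\mu=0$, and write $\bar c=(x,y)$ and $\bar c(0)=(0,\lambda)$. While $y\ge3q^4$, the variable $y$ decreases and $x=q(1-e^{-s})$. During this time $\nabla f_1(x)\in[0,q^2]$, with value $q^2$ for $s\ge1$. Hence

$$e^s(y+q^2)=\lambda+O(q^2).$$

So $y$ reaches $3q^4$ at time $T+\log\lambda+O(q^2)$, with $x=q(1-O(q^2))$.

For the next $3q^2$ units of time, as long as $y\ge0$, we have $-x\le x'\le q-x$. Thus $x=q(1-O(q^2))$ and $y'=-y-q^2$. The solution therefore crosses $y=0$ transversally at time $T+\log\lambda+O(q^2)\in(T-1,T+1)$, in the interior of $q[\frac12,\frac32]e_1$. By uniqueness, it never reaches the origin.

By compactness in $\lambda$ and the intermediate value theorem, there is $d>0$ such that the conclusions hold for all continuous curves within $2d$ of these solutions. Choose $\mu>0$ so small that it changes the solutions by at most $d$ on $[0,T+1]$. ∎

The hypothesis $3\beta<2(\alpha+1)$ says that $2k>1$. Since $q^2=e^{-T}$, we may fix $q$ so small that Lemma 2 applies and

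$$\frac\beta{T-1}\le\eta,\qquad e^{-2k(T-1)}\le\frac{q^2}2.\tag{C.2}$$

For part (ii), where $\alpha>\beta$, we also require $e^{-\alpha(T-1)/\beta}\le q^2/2$.

### C.1 Proof of Part (i)

Use Example 1 and the variables $v,c,H,N$ of Appendix A. Write $a=q^j$. We say that a trajectory *reaches stage $j$* at time $s_j$ if

$$s_j\ge j(T-1),\qquad c(s_j)\in a[\tfrac12,\tfrac32]e_j,\qquad H(s_j)\le a^2/j.\tag{C.3}$$

We show that, for large $j$, stage $j$ is followed by stage $j+1$. All estimates are uniform on $[s_j,s_j+T+1]$ as $j\to\infty$. On this interval $1/t$ is exponentially small in $j$.

From $|N'|\le CN$ we get $N=O(a^2)$. By (A.4), $H'=-2kH+O(a^2/t)$, so

$$H(s_j+\tau)\le\big(e^{-2k\tau}+o(1)\big)a^2/j.\tag{C.4}$$

Thus $v=o(a)$, and (A.3) gives $c'=-c+J\nabla F(c)+o(a)$. By Gronwall's inequality, $(qJ)^{-j}c(s_j+\cdot)$ is within $o(1)$ of a solution $\bar c$ as in Lemma 2. That lemma, (C.2) and (C.4) give stage $j+1$ at some $s_{j+1}\in s_j+[T-1,T+1]$.

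To start the induction, take $j$ large, $s_j=j(T-1)$, $c=ae_j$ and $v=0$. The inequalities needed to reach the next stage hold with a margin. They therefore also hold for all nearby initial states.

On $[s_j,s_{j+1}]$ we have $\|c\|\ge da$, and hence

$$\mathcal G\gtrsim a^2=e^{-jT}\ge e^{-sT/(T-1)}\ge t^{-\beta-\eta}.\tag{C.5}$$

This proves part (i). ∎

### C.2 Proof of Part (ii)

**Lemma 3.** Fix $M\ge1$. Near the origin, function (7) agrees with a strictly convex $C^2$ function on $\mathbb R^2$ with bounded Hessian. It satisfies $\nabla\hat\varphi(0)=0$ and $\nabla^2\hat\varphi(0)=\operatorname{diag}(M,0)$.

Moreover, let $\bar\psi=\psi(a)$ and $U=\bar\psi\xi$. For each fixed $K$, uniformly for $|x|,|U|\le Ka$ as $a\to0$,

$$\begin{aligned}\hat\varphi&=\varphi(U)+\tfrac M2(x-U)^2+o(a^2),\\ \partial_x\hat\varphi&=M(x-U)+o(a),\\ \partial_\xi\hat\varphi&=\bar\psi\,\big[\nabla\varphi(U)-M(x-U)+o(a)\big].\end{aligned}\tag{C.6}$$

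*Proof.* The integral in (7) is a difference quotient of a $C^2$ primitive of $\varphi$. So $\hat\varphi$ is $C^2$ for small $R>0$. The functions $u_\tau=\psi(R)\xi+R^2\tau$ satisfy

$$u_\tau=O(R),\qquad \nabla u_\tau=(0,\psi)+O(\psi^3),\qquad \nabla^2u_\tau=O(\psi^3/R).$$

Differentiating under the integral gives $\nabla\hat\varphi=O(R)$ and

$$\nabla^2\hat\varphi=\begin{bmatrix}M&-M\psi\\-M\psi&(M+\bar h)\psi^2\end{bmatrix}+O(\psi^3).$$

Here $\bar h$ is an average of the almost everywhere defined second derivative of $\varphi$, so it is bounded and at least $\mu$. For small $R$, the least eigenvalue of the displayed matrix is at least $\mu\psi^2/2$, as follows by dividing its determinant by its trace. The Hessian is thus positive definite on a punctured disk and tends to $\operatorname{diag}(M,0)$. Hence $\hat\varphi$ is $C^2$ and strictly convex on some disk $R<4R_0$.

To extend it, multiply it by a smooth cutoff equal to $1$ for $R\le2R_0$ and to $0$ for $R\ge3R_0$. Then add a large multiple of $\chi(R)$, where $\chi$ is smooth, vanishes on $[0,R_0]$, and has bounded positive second derivative beyond $R_0$.

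For (C.6), note that $R=O(a/\bar\psi)$. If $R\ge\bar\psi^2a$, then $\psi(R)/\bar\psi\to1$. In this case $u_\tau=U+o(a)$ and $\nabla u_\tau=(0,\bar\psi)+o(\bar\psi)$, which gives (C.6). If $R<\bar\psi^2a$, then $x,U=o(a)$, $\hat\varphi=o(a^2)$ and $\nabla\hat\varphi=o(\bar\psi a)$, so (C.6) holds again. ∎

In Example 2, let $z\in\mathbb R^2$ collect the two coupled variables and $\zeta\in\mathbb R^2$ the two uncoupled ones. Let $\Phi(z,\zeta)$ be the sum of the costs, which equals the gap. Equations (A.2) and (A.3) hold with $\nabla_z\Phi$ in place of $\nabla F$, and

$$\ddot\zeta=-\frac\alpha t\dot\zeta-\nabla_\zeta\Phi.$$

With $a=q^j$ and $\bar\psi=\psi(a)\asymp j^{-1/2}$, put

$$H=\tfrac12\|v\|^2+\varepsilon\Phi,\qquad U=\bar\psi\zeta,\qquad E=\tfrac12\|\dot\zeta\|^2+\tfrac M2\|U-c\|^2.$$

Reaching stage $j$ now means (C.3) together with $E(s_j)\le a^2$.

Let $K-1$ bound the solutions $\bar c$ of Lemma 2 on $[0,T+1]$. We work on the largest initial subinterval of $[s_j,s_j+T+1]$ on which

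$$\|c\|\le Ka,\qquad\|v\|\le a,\qquad E\le2a^2.\tag{C.7}$$

There $\|U-c\|\le2a/\sqrt M$, and (C.6) applies. The symbols $O$ and $o$ refer to $j\to\infty$ with $M$ fixed. We write $\operatorname{err}(a^i)$ for a term bounded by $(CM^{-1/2}+o(1))a^i$, with $C$ independent of $M$ and $j$.

**Step (i): The fast variable.** Equation (A.4), with $\Phi$ in place of $F$, acquires the extra term $\frac\beta t\langle\nabla_\zeta\Phi,\dot\zeta\rangle=O(a^2/t)$. Thus (C.4) still holds and $v=o(a)$. Consequently,

$$v'=-Jv/\varepsilon+O(a),\qquad c'=-c+MJ(c-U)+o(a).\tag{C.8}$$

**Step (ii): The guiding center.** Let $w=\beta\dot\zeta/(t\bar\psi)$, which is $o(a)$. By (C.6),

$$w'=-\frac{\nabla_\zeta\Phi}{\bar\psi}-\frac{\alpha+1}\beta w=M(c-U)-\nabla F(c)+\operatorname{err}(a).\tag{C.9}$$

Therefore $\hat c=c-Jw$ satisfies

$$\hat c'=-\hat c+J\nabla F(\hat c)+\operatorname{err}(a).\tag{C.10}$$

By Gronwall's inequality, $(qJ)^{-j}c(s_j+\cdot)$ is within $\operatorname{err}(1)$ of a solution $\bar c$ as in Lemma 2.

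**Step (iii): Averaging the rotation.** We must show that the rapid rotation of $v$ does not pump energy into $\zeta$. Recall that $z=c+Jv$. As functions of $(c,v,\zeta)$, define

$$\Phi_\theta=\Phi(c+Je^{-\theta J}v,\zeta),\qquad \bar\Phi=\frac1{2\pi}\int_0^{2\pi}\Phi_\theta\,d\theta,\qquad \Psi=\frac1{2\pi}\int_0^{2\pi}(\theta-\pi)\Phi_\theta\,d\theta.$$

Differentiation in $v$ along $-Jv$ acts on $\Phi_\theta$ as $\partial_\theta$. It therefore sends $\bar\Phi$ to $0$ and $\Psi$ to $\Phi-\bar\Phi$.

Rotations have mean zero and $\nabla\Phi$ is Lipschitz, so $\nabla_v\bar\Phi=O(\|v\|)=o(a)$. Also $\nabla_c\bar\Phi=M(c-U)+o(a)$. By (C.8) and the skew-symmetry of $J$,

$$\bar\Phi'=\frac t\beta\langle\dot\zeta,\nabla_\zeta\bar\Phi\rangle-M\langle c-U,c\rangle+o(a^2).$$

The function $\Psi$ has bounded second derivatives, and $\beta/(t\varepsilon)=t/\beta$. Hence

$$\Big(\frac\beta t\langle\dot\zeta,\nabla_\zeta\Psi\rangle\Big)'=\frac t\beta\langle\dot\zeta,\nabla_\zeta(\Phi-\bar\Phi)\rangle+\langle\ddot\zeta,\nabla_\zeta\Psi\rangle+\langle\dot\zeta,\nabla^2_{\zeta\zeta}\Psi\,\dot\zeta\rangle+O(a^2/t).$$

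The second and third terms on the right are $o(a^2)$. Indeed, $\ddot\zeta$ and $\nabla_\zeta\Psi$ are $O(\bar\psi a)$, while $\nabla^2_{\zeta\zeta}\Psi=o(1)$ because $\nabla^2_{\zeta\zeta}\Phi$ is continuous and vanishes at the origin. Now define

$$\mathcal E=\tfrac12\|\dot\zeta\|^2+\bar\Phi+\frac\beta t\langle\dot\zeta,\nabla_\zeta\Psi\rangle.$$

The terms containing $t/\beta$ cancel in its derivative, leaving

$$\mathcal E'=-\frac\alpha\beta\|\dot\zeta\|^2-M\langle c-U,c\rangle+o(a^2).\tag{C.11}$$

Moreover, (C.6) gives $\mathcal E=E+F(\hat c)+\operatorname{err}(a^2)$.

**Step (iv): Decay of $E$.** From (C.8)–(C.10) and $\langle w,U'\rangle=\|\dot\zeta\|^2$,

$$\begin{aligned}F(\hat c)'&=-\langle c,\nabla F(c)\rangle+\operatorname{err}(a^2),\\ \langle w,c\rangle'&=M\langle c-U,c\rangle-\langle c,\nabla F(c)\rangle+\operatorname{err}(a^2),\\ \langle w,U-c\rangle'&=\|\dot\zeta\|^2-M\|U-c\|^2+\operatorname{err}(a^2).\end{aligned}$$

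Together with (C.11), these show that

$$\hat E=\mathcal E-F(\hat c)+\langle w,c\rangle+\frac\alpha{2\beta}\langle w,U-c\rangle$$

satisfies $\hat E=E+\operatorname{err}(a^2)$ and $\hat E'=-(\alpha/\beta)\hat E+\operatorname{err}(a^2)$. Thus

$$E(s_j+\tau)\le e^{-\alpha\tau/\beta}a^2+\operatorname{err}(a^2).\tag{C.12}$$

**Step (v): Closing the induction.** Choose first $M$ and then $j$ so large that the error in Step (ii) is below $d/2$ and the error in (C.12) is below $q^2a^2/4$. Then all inequalities in (C.7) are strict, so the estimates hold on the whole interval $[s_j,s_j+T+1]$.

Lemma 2 and (C.4) give (C.3) for $j+1$, and (C.12) gives $E(s_{j+1})\le\frac34q^2a^2$. Replacing $\psi(a)$ by $\psi(qa)=(1+o(1))\psi(a)$ changes $E$ by $o(a^2)$. Hence stage $j+1$ is reached.

Start at a large $j$ with $s_j=j(T-1)$, $c=U=ae_j$ and $v=\dot\zeta=0$. As in part (i), all nearby initial states also reach stage $j+1$. Finally, on $[s_j,s_{j+1}]$,

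$$\mathcal G=\Phi\ge\frac\mu2\|U\|^2+\frac M2\|c-U\|^2-o(a^2)\ge\frac\mu4d^2a^2-o(a^2).$$

So (C.5) holds, which proves part (ii). ∎
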